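# How many projections does strong convergence cost? Optimal extragradient algorithms for variational inequalities and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly convergent extragradient algorithms compute the common solution of a monotone variational inequality and a demicontractive fixed point problem that is selected by a strongly monotone operator. Under Hölder error bounds, we determine, up to logarithmic factors, how many projections onto the feasible set a deterministic method needs to come within distance $\varepsilon$ of this point. The answer separates two classes that are usually treated alike. Under linear error bounds it is $\varepsilon^{-2}$ for monotone variational inequalities, so that no form of inertia improves the rate of hybrid steepest descent. For convex–concave saddle point problems it is $\varepsilon^{-1}$, and a new inertial algorithm attains it. The lower bounds hold even when all operators are affine and known in advance.

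## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be monotone. We denote by $\Omega$ the solution set of the variational inequality
$$
\text{find } x\in C \text{ such that } \langle Ax,y-x\rangle\ge0\quad\forall y\in C. \tag{VIP}
$$
The projection $P_C$ is often the most expensive operation in solving (VIP). The extragradient method [9] uses it twice per iteration. Tseng's method [21] and the subgradient extragradient method [4] use it once.

Let $T:H\to H$ be demicontractive with fixed point set $\Gamma$, and put $F=\Omega\cap\Gamma$. Algorithms of Halpern, viscosity and hybrid steepest descent type [12, 22] converge in norm to a particular point of $F$. It is the unique solution of
$$
x^\dagger\in F,\qquad \langle Sx^\dagger,x-x^\dagger\rangle\ge0\quad\forall x\in F, \tag{P}
$$
where $S$ is strongly monotone and Lipschitz continuous. Tan, Liu and Qin [19] proposed the following scheme for (P), together with a subgradient extragradient variant:
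$$
\left\{\begin{aligned}
&u^k=x^k+\xi_k(x^k-x^{k-1}),\qquad \|u^k-x^k\|\le\zeta_k,\\
&y^k=P_C(u^k-\psi_kAu^k),\qquad z^k=y^k-\psi_k(Ay^k-Au^k),\\
&q^k=(1-\varphi_k)z^k+\varphi_kTz^k,\qquad x^{k+1}=q^k-t_kSq^k .
\end{aligned}\right. \tag{1.1}
$$
Their aims were to save projections and to gain speed from inertia. They proved strong convergence without a rate, and supported the gain in speed by experiments. This leaves two questions. How many projections are needed to approximate $x^\dagger$? Can inertia reduce that number?

A rate in norm requires some regularity. We assume a Hölder error bound with exponent $\alpha\in(0,1]$ for (VIP), a linear error bound for $T$, and Hölder regularity with exponent $\beta\in(0,1]$ for the intersection $\Omega\cap\Gamma$.

The closest earlier rate is due to Barros, Behling, Guigues and Santos [1]. They bound the error of Halpern iterations for projecting onto an intersection by $O(k^{-\beta/(4-2\beta)})$. Upper bounds for hierarchical variational inequalities, mostly in terms of gaps and residuals, appear in [3, 6, 18]. Acceleration under error bounds is known when the lower level is a minimization problem [5]. The lower bounds in [15, 16] count operator evaluations and concern finding some solution, rather than a selected one.

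We call (VIP) a *saddle problem* if
$$
H=H_1\times H_2,\qquad C=C_1\times C_2,\qquad A=(\nabla_1\mathcal L,-\nabla_2\mathcal L)
$$
for a differentiable convex–concave function $\mathcal L$. No product structure is required of $T$ or $S$. Put
$$
p_1=\frac{2}{\alpha\beta}+\frac2\beta-2,\qquad p_2=\frac{2}{\alpha\beta}-1 .
$$

**Main theorem.** *Assume Conditions (C1)–(C4) of Section 3. Up to logarithmic factors, the worst-case number of projections onto $C$ that a deterministic method needs to find $x$ with $\|x-x^\dagger\|\le\varepsilon$ is of order*

- *$\varepsilon^{-p_1}$ for monotone variational inequalities;*
- *$\varepsilon^{-p_2}$ for saddle problems.*

*Both lower bounds hold for fixed affine maps $A,T,S$ that the method knows completely.*

| Error bounds | Monotone case | Saddle case |
|---|---|---|
| $\alpha=\beta=1$ | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |
| $\alpha=1$ | $\varepsilon^{-(4/\beta-2)}$ | $\varepsilon^{-(2/\beta-1)}$ |
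| $\beta=1$, or $T=I$ | $\varepsilon^{-2/\alpha}$ | $\varepsilon^{-(2/\alpha-1)}$ |

For $\alpha=1$, scheme (1.1) already attains the first exponent, with or without its inertial term. For saddle problems, inertia applied to a different map reduces the count to its square root. To our knowledge, this separation and the two lower bounds are new. The gap is caused by the feasible set alone: our hard monotone instance has the operator of a bilinear game, but its constraints couple the two players.

Section 2 collects basic facts. Section 3 presents two algorithms and proves the upper bounds. Section 4 proves the lower bounds by two examples, and Section 5 concludes.

## 2 Preliminaries

We write $d_X$ for the distance to a set $X$ and $N_C$ for the normal cone of $C$. The residual of (VIP) at $x\in C$ is
$$
r(x)=\operatorname{dist}(0,Ax+N_Cx).
$$
By the definition of $N_C$,
$$
-\langle Ax,h\rangle\le r(x)\|h\|\qquad\text{whenever } x,\ x+h\in C. \tag{2.1}
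$$
For $\gamma\in(0,1]$, $s>0$ and $t\ge0$, we have
$$
t^\gamma\le s^\gamma+s^{\gamma-1}t,\qquad \min\{1,t\}\le t^\gamma . \tag{2.2}
$$

The map $T$ is *$\vartheta$-demicontractive*, where $0\le\vartheta<1$, if
$$
\langle z-Tz,z-p\rangle\ge\varphi\|z-Tz\|^2\quad\forall z\in H,\ p\in\Gamma,\qquad \varphi:=\tfrac{1-\vartheta}2 . \tag{2.3}
$$
Then $\Gamma$ is closed and convex, and $q=z+\varphi(Tz-z)$ satisfies
$$
\|q-p\|^2\le\|z-p\|^2-\|q-z\|^2\quad\forall p\in\Gamma. \tag{2.4}
$$
Taking $x=P_Fz$ in (P) gives
$$
\langle Sx^\dagger,z-x^\dagger\rangle\ge-\|Sx^\dagger\|\,d_F(z)\quad\forall z\in H. \tag{2.5}
$$

We use two standard facts from [2].

- If $A$ is monotone and continuous and $\mu>0$, the resolvent $J=(I+\mu(A+N_C))^{-1}$ is firmly nonexpansive on $H$ with fixed point set $\Omega$. In particular, $\|Jz-p\|^2\le\|z-p\|^2-\|z-Jz\|^2$ for $p\in\Omega$.
- If $f$ is proper, convex and lower semicontinuous, its Moreau envelope $x\mapsto\min_{x'}\{f(x')+\frac12\|x-x'\|^2\}$ is convex, with 1-Lipschitz gradient $I-\operatorname{prox}_f$.

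The next lemma is the usual estimate for Tseng's step [21].

**Lemma 2.1.** *Let $Q:H\to H$ be $\sigma$-strongly monotone, where $\sigma\ge0$, and let $0\in Qw^*+N_Cw^*$. For $\psi>0$, put $y=P_C(w-\psi Qw)$ and $w^+=y-\psi(Qy-Qw)$. Then $(w-w^+)/\psi\in Qy+N_Cy$ and*
$$
\|w^+-w^*\|^2\le\|w-w^*\|^2-\|w-y\|^2+\|w^+-y\|^2-2\psi\sigma\|y-w^*\|^2 .
$$

*Proof.* The inclusion follows from $w-\psi Qw-y\in N_Cy$. It gives $\langle w-w^+,y-w^*\rangle\ge\psi\sigma\|y-w^*\|^2$. Now use the identity
$$
\|w^+-w^*\|^2=\|w-w^*\|^2-\|w-y\|^2+\|w^+-y\|^2-2\langle w-w^+,y-w^*\rangle.\qquad\square
$$

## 3 Convergence rates of two extragradient algorithms

We impose the following conditions, with $D,\kappa\ge1$ and $m>0$.

- **(C1)** $A$ is monotone and $L$-Lipschitz continuous.
- **(C2)** $T$ is $\vartheta$-demicontractive, and $F\ne\emptyset$.
- **(C3)** $S$ is $m$-strongly monotone and $L$-Lipschitz continuous, and $\|x^\dagger\|,\|Sx^\dagger\|\le D$.
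- **(C4)** For $\|x\|\le5D$,
$$
d_\Omega(x)\le\kappa\, r(x)^\alpha\ \ (x\in C),\qquad d_\Gamma(x)\le\kappa\|x-Tx\|,\qquad d_F(x)\le\kappa\big(d_\Omega(x)+d_\Gamma(x)\big)^\beta .
$$

Since $\|x-P_C(x-Ax)\|\le r(x)$, the first bound in (C4) follows from the customary bound in terms of the natural residual. In finite dimensions with $T=P_\Gamma$, Condition (C4) holds with $\alpha=\beta=1$ if $A$ is affine and $C,\Gamma$ are polyhedral [17]. For semialgebraic data it holds with some exponents, by the Łojasiewicz inequality.

Unless stated otherwise, implied constants depend only on $L,m,\vartheta,D,\kappa,\alpha,\beta$. Fix a tolerance $\eta\in(0,\frac12]$ and put
$$
\mu=\eta^{1-1/\alpha},\qquad J=(I+\mu(A+N_C))^{-1},\qquad B=\{x:\|x\|\le2D\}.
$$

**Lemma 3.1.** *Let $\|z\|\le3D$. Then*
$$
d_\Omega(z)\le2\kappa\|z-Jz\|+\kappa\eta. \tag{3.1}
$$
*A point $\tilde Jz$ with $\|\tilde Jz-Jz\|\le\eta^2$ can be computed with $O(\mu\log\frac1\eta)$ projections onto $C$ and evaluations of $A$.*

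*Proof.* We have $\|Jz-x^\dagger\|\le4D$, so (C4) applies at $Jz$. Also $r(Jz)\le\|z-Jz\|/\mu$. By (2.2) with $s=\eta^{1/\alpha}$, we get $d_\Omega(Jz)\le\kappa(\eta+\|z-Jz\|)$, and (3.1) follows.

Apply Lemma 2.1 with $Qw=w-z+\mu Aw$, $\sigma=1$, $w^*=Jz$ and $\psi=1/(2+2\mu L)$. Since $\|w^+-y\|\le\frac12\|w-y\|$,
$$
\|w^+-Jz\|^2\le\|w-Jz\|^2-\psi\big(\|w-y\|^2+\|y-Jz\|^2\big)\le\big(1-\tfrac\psi2\big)\|w-Jz\|^2 .
$$
Iterate from $w=z$, where $\|z-Jz\|\le4D$. $\square$

### 3.1 The steepest descent algorithm for monotone problems

The first algorithm takes one steepest descent step after each block of Tseng steps.

> **Algorithm 1.** Set $x^0=0$, $K=\lceil\eta^{\beta-2}\rceil$ and $t_k=\frac1{m(k+4)}$. For $k=0,\dots,K-1$, compute
> $$z^k=\tilde Jx^k,\qquad q^k=z^k+\varphi(Tz^k-z^k),\qquad x^{k+1}=P_B(q^k-t_kSq^k).$$
> Return $x^K$.

The following recursion extends the rate of [1] to a general $S$.

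**Lemma 3.2.** *Put $\nu=\beta/(2-\beta)$ and $t_k=\frac1{m(k+4)}$. Suppose that, for some $\gamma>0$ and all $k_0\le k<K$, we have $\|q^k\|=O(1)$, $\|x^{k+1}-x^\dagger\|\le\|q^k-t_kSq^k-x^\dagger\|$ and*
$$
\|q^k-x^\dagger\|^2\le\|x^k-x^\dagger\|^2-\gamma\, d_F(q^k)^{2/\beta}+O\big((k+1)^{-1-\nu}\big). \tag{3.2}
$$
*Then $\|x^K-x^\dagger\|^2=O(K^{-\nu})$, with a constant that may also depend on $\gamma$, $k_0$ and $\|x^{k_0}\|$.*

*Proof.* By strong monotonicity and (2.5),
$$
\|x^{k+1}-x^\dagger\|^2\le\frac{k+2}{k+4}\|q^k-x^\dagger\|^2+2Dt_kd_F(q^k)+O(t_k^2).
$$
Young's inequality gives $2Dt_kd\le\frac\gamma2d^{2/\beta}+O(t_k^{1+\nu})$ for $d\ge0$. Since $\frac{k+2}{k+4}\ge\frac12$ and $\nu\le1$, (3.2) yields
$$
\|x^{k+1}-x^\dagger\|^2\le\frac{k+2}{k+4}\|x^k-x^\dagger\|^2+O\big((k+1)^{-1-\nu}\big).
$$
Multiply by $(k+3)(k+4)$ and sum. $\square$

**Theorem 3.3.** *Assume (C1)–(C4), and let $0<\varepsilon\le\frac12$. If $\eta$ is a sufficiently small constant multiple of $\varepsilon^{2/\beta}$, Algorithm 1 returns a point within $\varepsilon$ of $x^\dagger$. It uses $O(\varepsilon^{-p_1}\log\frac1\varepsilon)$ projections onto $C$ and evaluations of $A$, and $O(\varepsilon^{2-4/\beta})$ evaluations of $T$ and $S$.*

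*Proof.* The points $z^k$ and $q^k$ lie within $3D+\eta^2\le4D$ of $x^\dagger$, so (C4) applies to them. Put $\Delta_k=\|x^k-Jx^k\|^2+\|q^k-z^k\|^2$. Firm nonexpansiveness and (2.4) give
$$
\|q^k-x^\dagger\|^2\le\|x^k-x^\dagger\|^2-\Delta_k+O(\eta^2).
$$
By (3.1) at $x^k$ and the error bound for $T$ at $z^k$,
$$
d_\Omega(q^k)+d_\Gamma(q^k)=O(\sqrt{\Delta_k}+\eta).
$$
Hence $d_F(q^k)^{2/\beta}=O(\Delta_k+\eta^2)$. For $k<K$ we have $\eta^2=O((k+1)^{-1-\nu})$, so (3.2) holds. Lemma 3.2 gives $\|x^K-x^\dagger\|^2=O(\eta^\beta)$.

The counts follow from Lemma 3.1, since $K\mu=O(\eta^{\beta-1-1/\alpha})=O(\varepsilon^{-p_1})$. $\square$

When $\alpha=1$, a single Tseng step can replace $\tilde J$. This gives a rate for the algorithm of [19].

**Corollary 3.4.** *Assume (C1)–(C3). Suppose that the bounds in (C4) hold with $\alpha=1$ on every bounded set, with $\kappa$ depending on the set. Run (1.1) with the adaptive step sizes $\psi_k$ of [19], $\varphi_k=\varphi$, $\zeta_k=O(k^{-2})$, and $t_k=\frac1{m(k+4)}$ for large $k$. Then $\|x^k-x^\dagger\|=O(k^{-1/p_1})$, with a constant depending on the problem and the run.*

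*Proof.* It is shown in [19, Section 3] that the iterates are bounded and that $\psi_k$ decreases to a positive limit. The estimates there also give $\|z^k-y^k\|\le\phi'\|u^k-y^k\|$ for some $\phi'<1$ and all large $k$. Lemma 2.1 and (2.4) then yield
$$
\|q^k-x^\dagger\|^2\le\|x^k-x^\dagger\|^2-(1-\phi'^2)\|u^k-y^k\|^2-\|q^k-z^k\|^2+O(\zeta_k).
$$
Moreover $r(y^k)\le\|u^k-z^k\|/\psi_k$, so
$$
d_\Omega(q^k)+d_\Gamma(q^k)=O\big(\|u^k-y^k\|+\|q^k-z^k\|\big).
$$
Thus (3.2) holds for large $k$. Apply Lemma 3.2 and note that $\nu/2=1/p_1$. $\square$

### 3.2 The inertial algorithm for saddle problems

Let (VIP) be a saddle problem. Then $\Omega$ is the set of saddle points of $\mathcal L$ on $C$. It is a product $\Omega_1\times\Omega_2$, and we normalize $\mathcal L$ to vanish on it.

In general $I-J$ is not a gradient. We obtain a gradient by evaluating each block of $I-J$ with the other block frozen at an approximate solution $c$. Any approximate solution will do, and one is much cheaper to find than $x^\dagger$.

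The resulting function is the Moreau envelope of a smoothed duality gap in the sense of Nesterov [14]. Fercoq [7] studied the growth of smoothed gaps centered at a solution, for bilinear coupling. Accelerating one player's value function is also the idea of [11].

**Lemma 3.5.** *Starting from $0$, apply $P_B\tilde J$ exactly $j_0=\lceil32\kappa^2\log(D/\eta)\rceil$ times. The result $c=(c_1,c_2)\in B$ satisfies $d_\Omega(c)=O(\eta)$.*

*Proof.* The exact iterates $J^j0$ stay within $D$ of $x^\dagger$, hence in $B$. Their distance to $\Omega$ does not increase. While this distance is at least $2\kappa\eta$, (3.1) and firm nonexpansiveness reduce its square by a factor $1-1/(16\kappa^2)$ at each step. Thus $d_\Omega(J^{j_0}0)\le2\kappa\eta$. By nonexpansiveness, $\|c-J^{j_0}0\|\le j_0\eta^2=O(\eta)$. $\square$

**Lemma 3.6.** *There is a convex function $\Psi:H\to\mathbb R$ with 1-Lipschitz gradient*
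$$
\nabla\Psi(x_1,x_2)=\big(x_1-[J(x_1,c_2)]_1,\ \ x_2-[J(c_1,x_2)]_2\big) \tag{3.3}
$$
*such that $\Psi\le0$ on $\Omega$ and $\Psi\ge\frac1{32\kappa^2}d_\Omega^2-O(\eta^2)$ on $B$.*

*Proof.* For $x_1\in C_1$ put
$$
f_1(x_1)=\max_{y\in C_2}\Big\{\mu\mathcal L(x_1,y)-\tfrac12\|y-c_2\|^2\Big\},
$$
and put $f_1=+\infty$ elsewhere. This function is proper, convex and lower semicontinuous. Let $\Psi_1$ be its Moreau envelope. On $\Omega_1$ we have $\Psi_1\le f_1\le0$.

Given $x_1\in H_1$, let $(x',y')=J(x_1,c_2)$. This is the saddle point on $C$ of
$$
(x,y)\mapsto\mu\mathcal L(x,y)+\tfrac12\|x-x_1\|^2-\tfrac12\|y-c_2\|^2 .
$$
Hence $x'=\operatorname{prox}_{f_1}x_1$, and $y'$ attains the maximum defining $f_1(x')$. In particular, $\nabla\Psi_1(x_1)=x_1-x'$.

Let $\bar y=P_{\Omega_2}c_2$. Then $\mathcal L(x',\bar y)\ge0$, and strong concavity gives
$$
f_1(x')\ge\tfrac12\|y'-\bar y\|^2-\tfrac12\|\bar y-c_2\|^2\ge\tfrac14\|y'-c_2\|^2-\|\bar y-c_2\|^2 .
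$$
Since $\Psi_1(x_1)=f_1(x')+\frac12\|x_1-x'\|^2$, Lemma 3.5 yields
$$
\Psi_1(x_1)\ge\tfrac14\|(x_1,c_2)-J(x_1,c_2)\|^2-O(\eta^2).
$$
If $\|x_1\|\le2D$, then (3.1) applies to $(x_1,c_2)$. As $d_{\Omega_1}(x_1)\le d_\Omega(x_1,c_2)$, we obtain
$$
\Psi_1(x_1)\ge\frac{d_{\Omega_1}(x_1)^2}{32\kappa^2}-O(\eta^2).
$$
Define $\Psi_2$ in the same way, exchanging the blocks and replacing $\mathcal L$ by $-\mathcal L$. Take $\Psi(x_1,x_2)=\Psi_1(x_1)+\Psi_2(x_2)$. $\square$

We apply Nesterov's inertial scheme to $\Psi$, and handle $T$ and $S$ in an inner loop that never projects onto $C$. This is a form of Lan's gradient sliding [10], which was used in [20] to save projections in nonsmooth minimization. Put
$$
\lambda=\frac{\varphi\,\eta^{2-\beta}}{\kappa^2D},\qquad G(z)=\lambda Sz+\eta\,\frac{z-Tz}{\|z-Tz\|},\qquad K=\Big\lceil\frac2{\sqrt{\lambda m}}\Big\rceil ,
$$
where the quotient in $G$ is $0$ if $z=Tz$. Let $n$ be the least positive integer with $(1+\log n)/n\le1/K$.

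> **Algorithm 2.** Compute $c$ as in Lemma 3.5. Perform $\lceil\log_2\frac1\eta\rceil$ cycles. The first cycle starts from $x^0=0$, and each later one from the output of the preceding cycle. In a cycle, set $v^0=x^0$, carry out the following steps for $k=1,\dots,K$ with $\theta_k=\frac2{k+1}$, and output $x^K$.
>
> **Step 1.** Form the inertial point $u^k=x^{k-1}+\theta_k(v^{k-1}-x^{k-1})$.
>
> **Step 2.** Compute $g^k$ from formula (3.3) at $u^k$, with $\tilde J$ in place of $J$.
>
> **Step 3.** For $j=0,\dots,n$, compute
> $$z_j=P_B\Big(v^{k-1}-\frac k2\big(g^k+\bar G_j\big)\Big),\qquad\text{where }\ \bar G_0=0,\quad \bar G_j=\frac1j\sum_{i<j}G(z_i).$$
>
> **Step 4.** Set $v^k=z_n$, $\ \bar z^k=\frac1n\sum_{j<n}z_j$ and $x^k=(1-\theta_k)x^{k-1}+\theta_k\bar z^k$.

**Theorem 3.7.** *Assume (C1)–(C4) for a saddle problem, and let $0<\varepsilon\le\frac12$. If $\eta$ is a sufficiently small constant multiple of $\varepsilon^{2/\beta}$, Algorithm 2 returns a point within $\varepsilon$ of $x^\dagger$. It uses $O(\varepsilon^{-p_2}\log^2\frac1\varepsilon)$ projections onto $C$ and evaluations of $A$, and $O(\varepsilon^{2-4/\beta}\log^2\frac1\varepsilon)$ evaluations of $T$ and $S$.*

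*Proof.* The points $x^k,u^k,v^k,z_j$ all lie in $B$. On $B$ we have $\|G\|=O(\eta)$, because $\lambda\le\eta$. Define the convex function
$$
h(z)=\lambda m\|z-x^\dagger\|^2+\lambda\langle Sx^\dagger,z-x^\dagger\rangle+\frac{\varphi\eta}\kappa d_\Gamma(z),
$$
and put $\Phi=\Psi+h$. By (2.3), (C3) and (C4),
$$
\langle G(z),z-x^\dagger\rangle\ge h(z)\quad\forall z\in B. \tag{3.4}
$$

**Claim 1.** *For $z\in B$, we have $\Phi(z)\ge\lambda m\|z-x^\dagger\|^2-O(\eta^2)$.*

By (2.5), (C4) and (2.2),
$$
\lambda\langle Sx^\dagger,z-x^\dagger\rangle\ge-\lambda D\kappa\big(d_\Omega(z)+d_\Gamma(z)\big)^\beta\ge-\frac{\varphi\eta}\kappa\big(\eta+d_\Omega(z)+d_\Gamma(z)\big).
$$
The term containing $d_\Gamma$ cancels against the last term of $h$. By Lemma 3.6 and Young's inequality, $\Psi(z)-\eta\, d_\Omega(z)\ge-O(\eta^2)$. This proves the claim.

**Claim 2.** *With $R_k=\|v^k-x^\dagger\|^2$,*
$$
\langle g^k,\bar z^k-x^\dagger\rangle+\frac1k\|\bar z^k-v^{k-1}\|^2+h(\bar z^k)\le\frac{R_{k-1}-R_k}k+O(\eta^2).
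$$

Put
$$
f(z)=\langle g^k,z-x^\dagger\rangle+\tfrac1k\|z-v^{k-1}\|^2,\qquad f_j(z)=f(z)+\langle G(z_j),z-x^\dagger\rangle .
$$
On $B$, the point $z_0$ minimizes $f$, and $z_j$ minimizes $\sum_{i<j}f_i$ for $j\ge1$. Induction on the number of terms, as in [8], gives the first inequality below. Strong convexity gives the second:
$$
\frac1n\sum_{j<n}f_j(z_{j+1})\le\frac1n\sum_{j<n}f_j(z_n)\le f(x^\dagger)-\frac1k\|z_n-x^\dagger\|^2=\frac{R_{k-1}-R_k}k .
$$
Next,
$$
\|z_{j+1}-z_j\|\le\frac k2\|\bar G_{j+1}-\bar G_j\|=O\Big(\frac{K\eta}{j+1}\Big).
$$
Since $f(z_0)\le f(z_n)$, it follows that
$$
\frac1n\sum_{j<n}\big(f_j(z_j)-f_j(z_{j+1})\big)\le\frac{f(z_0)-f(z_n)}n+O\Big(K\eta^2\,\frac{1+\log n}n\Big)\le O(\eta^2).
$$
Finally, $f(\bar z^k)+h(\bar z^k)\le\frac1n\sum_{j<n}f_j(z_j)$ by (3.4) and convexity. The claim follows.

**Claim 3.** *Each cycle satisfies $\|x^K-x^\dagger\|^2\le\frac12\|x^0-x^\dagger\|^2+O(\eta^\beta)$.*

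Let $\ell\le\Psi$ be the linearization of $\Psi$ at $u^k$. We have $x^k-u^k=\theta_k(\bar z^k-v^{k-1})$ and $\ell(x^\dagger)\le\Psi(x^\dagger)\le0$. Therefore
$$
\begin{aligned}
\Psi(x^k)&\le\ell(x^k)+\tfrac12\theta_k^2\|\bar z^k-v^{k-1}\|^2\\
&\le(1-\theta_k)\Psi(x^{k-1})+\theta_k\Big(\langle\nabla\Psi(u^k),\bar z^k-x^\dagger\rangle+\tfrac1k\|\bar z^k-v^{k-1}\|^2\Big).
\end{aligned}
$$
Since $\|g^k-\nabla\Psi(u^k)\|\le2\eta^2$, Claim 2 and the convexity of $h$ give
$$
\Phi(x^k)\le(1-\theta_k)\Phi(x^{k-1})+\theta_k\Big(\frac{R_{k-1}-R_k}k+O(\eta^2)\Big).
$$
Multiplying by $k(k+1)$ and summing over $k$, we obtain
$$
\Phi(x^K)\le\frac{2R_0}{K^2}+O(\eta^2)\le\frac{\lambda m}2R_0+O(\eta^2).
$$
Now apply Claim 1, and note that $\eta^2/\lambda=O(\eta^\beta)$.

By Claim 3, the squared error after the last cycle is at most $D^2\eta+O(\eta^\beta)=O(\eta^\beta)$. The algorithm calls $\tilde J$ at most $O(K\log\frac1\eta)$ times, and
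$$
K\mu=O(\eta^{\beta/2-1/\alpha})=O(\varepsilon^{-p_2}).
$$
It evaluates $T$ and $S$ at most $O(Kn\log\frac1\eta)=O(\eta^{\beta-2}\log^2\frac1\eta)$ times. $\square$

## 4 Worst-case examples

A *method with $N$ projections* is any deterministic rule that adaptively submits at most $N$ points, receives their projections onto $C$, and returns a point $\hat x$. It knows $A$, $T$ and $S$ completely. Its memory and computing power are unrestricted, and its queries may lie anywhere in $H$.

**Theorem 4.1.** *Let $\alpha,\beta\in(0,1]$ and $N\ge1$. Consider problems satisfying (C1)–(C4) with $L=3$, $m=1$, $\vartheta=0$, $D=2$ and $\kappa=13$.*

1. *There are affine maps $A,T,S$ such that every method with $N$ projections has $\|\hat x-x^\dagger\|\ge\frac12N^{-1/p_1}$ for some such problem with these maps.*
2. *There are affine maps $A,T,S$ such that every method with $N$ projections has $\|\hat x-x^\dagger\|\ge\frac14N^{-1/p_2}$ for some such saddle problem with these maps.*

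*The maps do not depend on $N,\alpha,\beta$. If $\beta=1$, one may also take $T=I$.*

The two parts are proved in Examples 4.3 and 4.4, which share the following setting. Let $M=2N$ and $E=\ell^2$; any space of dimension at least $4N+2$ would serve. The set $C$ depends on orthonormal vectors $e_1,\dots,e_M\in E$ that the method does not know. For $v\in E$, write
$$
v_i=\langle v,e_i\rangle,\qquad v^\perp=v-\sum_{i=1}^Mv_ie_i,\qquad \mathbf e=\sum_{i=1}^Me_i .
$$

Points have components $(v,w,s,t)\in E\times E\times\mathbb R^2$, with a further component $y\in E$ in Example 4.4. The map $T$ replaces $s$ by $0$, so it is the orthogonal projection onto $\Gamma=\{s=0\}$. The map $S$ adds $1$ to both $s$ and $t$. Thus $x^\dagger$ minimizes $\|Sx\|^2$ over $F$.

For a number $\tau\in(0,1]$ chosen in each example, put
$$
\eta=\tau^\alpha,\qquad\delta=\eta^\beta,\qquad\text{so that}\quad\tau\le\eta\le\delta\le1 .
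$$

The next lemma is the resisting oracle argument of Nemirovski and Yudin [13], applied to projections.

**Lemma 4.2.** *Let $C$ be defined by fixed closed convex constraints on the numbers $v_i,w_i,s,t$, and possibly by a separate constraint on $y$ that does not involve the $e_i$. Suppose that, for every $n\le M$,*
$$
v_i=w_i=0\ \ (i\ge n)\ \text{ at } x\quad\Longrightarrow\quad v_i=w_i=0\ \ (i>n)\ \text{ at } P_Cx. \tag{Z}
$$
*Then, for any method with $N$ projections, the $e_i$ can be chosen so that $v_i=w_i=0$ at $\hat x$ for all $i>N$.*

*Proof.* We may assume that the method makes exactly $N$ queries. After seeing query $n$, choose a unit vector $e_n$ orthogonal to $e_1,\dots,e_{n-1}$ and to the $v$- and $w$-components of the first $n$ queries.

All later $e_i$ will also be orthogonal to those components. The projection leaves $v^\perp$ and $w^\perp$ unchanged. By (Z), the answer is therefore determined by the query and $e_1,\dots,e_n$, and it can be given at once.

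Finally, choose $e_{N+1},\dots,e_M$ orthogonal also to the $v$- and $w$-components of $\hat x$. $\square$

**Example 4.3 (a bilinear game with coupled constraints).** Let
$$
A(v,w,s,t)=(w,-v,0,0),\qquad\rho=\sqrt{\eta\tau}.
$$
Choose $\tau=M^{-1/(1+\alpha-\alpha\beta)}$, so that $M\rho^2=\delta$. Define $C$ by $s,t\ge0$ and, for $1\le i\le M$,
$$
v_i\ge0,\qquad w_i\ge0,\qquad w_i+v_i+2\sum_{l<i}v_l\ \ge\ b(s,t):=\rho\Big(1-\frac s\eta-\frac t\delta\Big). \tag{4.1}
$$

**Claim 1.** *Property (Z) holds.*

Let $C^n\supset C$ be obtained by dropping the constraints (4.1) with $i>n$. Suppose that $v_i=w_i=0$ at $x$ for $i\ge n$, and put $x'=P_{C^n}x$. The coordinates of $x'$ with $i>n$ vanish.

Exchanging $v_n$ and $w_n$ is an isometry that preserves both $x$ and $C^n$. Hence $v_n=w_n$ at $x'$. For every $i>n$, the left side of the last inequality in (4.1) therefore equals its value for $i=n$. So $x'\in C$, and $x'=P_Cx$.

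**Claim 2.** *We have $\Omega=\{x\in C:v=0,\ w^\perp=0\}$, and $d_\Omega\le r+4r^\alpha$ on $C$.*

Let $x\in C$ and $r=r(x)$. The displacement $h=(-w^\perp,v,0,0)$ is feasible, so (2.1) gives
$$
\|v\|^2+\|w^\perp\|^2\le r^2 .
$$
Conversely, if $v=0$ and $w^\perp=0$, then $\langle Ax,x'-x\rangle=\sum_iw_iv_i'\ge0$ for all $x'\in C$. This identifies $\Omega$.

The point $\bar x=(0,w-w^\perp,s,t)$ is within $r$ of $x$. It belongs to $\Omega$ if $b:=b(s,t)\le0$, or if all $v_i$ vanish.

Otherwise, let $l$ be the first index with $v_l>0$. Then $b\le w_l+v_l$. The displacement $h=v_l(-e_l,0,2\eta/\rho,0)$ is feasible: it lowers the left side of each last inequality in (4.1) by at most $2v_l$, and lowers $b$ by exactly $2v_l$. Since $\rho\le\eta$, (2.1) gives $w_l\le3r\eta/\rho$. Together with $v_l\le r$, this shows that
$$
b\le\min\{\rho,\ 4r\eta/\rho\}.
$$
Increasing $s$ by $\eta b/\rho$ moves $\bar x$ into $\Omega$, and by (2.2),
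$$
\eta b/\rho\le\eta\min\{1,4r/\tau\}\le4r^\alpha .
$$

**Claim 3.** *Conditions (C1)–(C4) hold, and $x^\dagger=(0,\rho\mathbf e,0,0)$.*

Given a point of $\Omega$, replace $s$ by $0$ and increase $t$ by $\delta\min\{1,s/\eta\}\le s^\beta$. Then $b$ is either unchanged or nonpositive, so the new point lies in $F$. Applying this to $P_\Omega x$ gives
$$
d_F(x)\le2d+d^\beta,\qquad\text{where } d=d_\Omega(x)+d_\Gamma(x). \tag{4.2}
$$

For fixed $s,t\ge0$, the least value of $\|Sx\|^2$ on $\Omega$ is attained at $w=b(s,t)_+\mathbf e$. It equals
$$
\delta\Big(1-\frac s\eta-\frac t\delta\Big)_+^2+(1+s)^2+(1+t)^2. \tag{4.3}
$$
This function is convex, and its $t$-derivative vanishes at the origin. Since $s=0$ on $F$, this identifies $x^\dagger$. If $\beta=1$, the $s$-derivative vanishes there too, so taking $T=I$ leaves $x^\dagger$ unchanged.

We have $\|x^\dagger\|^2=\delta\le1$ and $\|Sx^\dagger\|^2\le3$. For $\|x\|\le10$, we also have $d_\Omega(x)\le d_F(x)\le11$. Use this bound when $r$ or $d$ exceeds $1$, and use Claim 2 and (4.2) otherwise. Since $d_\Gamma(x)=\|x-Tx\|$, Condition (C4) follows. The remaining conditions are immediate.

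Lemma 4.2 now gives
$$
\|\hat x-x^\dagger\|^2\ge N\rho^2=\frac\delta2=\frac12(2N)^{-2/p_1}.
$$
As $p_1\ge2$, this proves part 1 of Theorem 4.1. $\square$

**Example 4.4 (a saddle problem).** Let $H_1=E\times E\times\mathbb R^2$ and $H_2=E$. Writing $g=v-w$, put
$$
\mathcal L=\langle y,g\rangle+\tfrac12\|g\|^2,\qquad A(v,w,s,t,y)=(y+g,\,-y-g,\,0,\,0,\,-g).
$$
Then $\|A\|\le3$. Let $\rho=\tau\sqrt M$ and $\tau=(2M^2)^{-1/(2-\alpha\beta)}$, so that $2M\rho^2=\delta$. Let $C_2=\{y:\|y\|\le\eta\}$. With $v_0:=\rho$, define $C_1$ by
$$
s,t\ge0,\qquad v_0\ge v_1\ge\dots\ge v_M\ge0,\qquad\sum_{i=1}^M(v_{i-1}-w_i)_+\le\rho\Big(\frac s\eta+\frac t\delta\Big).
$$
When $v=w$, the last constraint reads $v_M\ge b(s,t)$, with $b$ as in (4.1).

**Claim 1.** *Property (Z) holds.*

Setting $v_i=0$ for $i\ge n$ and $w_i=0$ for $i>n$ maps $C$ into itself. This operation does not increase the distance to a point at which those coordinates vanish. By uniqueness, it fixes the projection of that point.

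**Claim 2.** *We have $\Omega=\{x\in C:v=w,\ y=0\}$, and $d_\Omega\le r+12r^\alpha$ on $C$.*

Call this set $\Omega'$. The operator $A$ vanishes on it, so $\Omega'\subset\Omega$. It suffices to prove the bound for $d_{\Omega'}$, because the case $r=0$ then gives the reverse inclusion. Let $x\in C$ and $r=r(x)$.

Suppose first that $r\ge\tau/3$. The displacement $h=(0,g,\eta,0,-y)$ leads into $\Omega'$. By (2.1), $\|g\|^2\le r(\|g\|+2\eta)$, and so $\|g\|\le r+2\eta$. Hence
$$
d_{\Omega'}(x)\le\|h\|\le r+4\eta\le r+12r^\alpha .
$$

Suppose now that $r<\tau/3$. For any $z\in E$, adding $z$ to $w$ and $\eta\|z\|/\tau$ to $s$ preserves feasibility, because $\sum_i|z_i|\le\sqrt M\|z\|=\rho\|z\|/\tau$. This displacement has norm at most $2\eta\|z\|/\tau$. Taking $z=y+g$ in (2.1) gives
$$
\|y+g\|\le2r\eta/\tau .
$$
The last component of the least-norm element of $Ax+N_Cx$ is $\lambda'y-g$, where $\lambda'\ge0$, and $\lambda'=0$ if $\|y\|<\eta$. Therefore
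$$
\|y\|\le(1+\lambda')\|y\|\le\|y+g\|+r\le3r\eta/\tau<\eta .
$$
Thus $\lambda'=0$ and $\|g\|\le r$. Taking $z=g$ and replacing $y$ by $0$ leads into $\Omega'$. Hence $d_{\Omega'}(x)\le5r\eta/\tau\le5r^\alpha$.

**Claim 3.** *Conditions (C1)–(C4) hold, and $x^\dagger=(\rho\mathbf e,\rho\mathbf e,0,0,0)$.*

The proof of (4.2) is unchanged. For fixed $s,t\ge0$, the least value of $\|Sx\|^2$ on $\Omega$ is attained at $v=w=b(s,t)_+\mathbf e$, and it again equals (4.3). The rest follows as in Example 4.3, including the statement for $T=I$.

Lemma 4.2 now gives
$$
\|\hat x-x^\dagger\|^2\ge2N\rho^2=\frac\delta2=\frac12(8N^2)^{-1/p_2}.
$$
As $p_2\ge1$, this proves part 2 of Theorem 4.1. $\square$

Theorems 3.3, 3.7 and 4.1 together prove the main theorem. The first example also shows that both algorithms use an optimal number of evaluations of $T$, up to logarithms.

**Corollary 4.5.** *If $T$ is accessible only through evaluations, a deterministic method needs at least $(2\varepsilon)^{2-4/\beta}$ of them in the worst case to reach accuracy $\varepsilon<\frac12$. This holds even if $A=0$ and $C$ is a known hyperplane.*

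*Proof.* Take Example 4.3 with $\alpha=1$, and let $T'$ be its Tseng map:
$$
T'x=y-\tfrac12(Ay-Ax),\qquad y=P_C\big(x-\tfrac12Ax\big).
$$
We have $\|x-y\|\le2\|x-T'x\|$. By Lemma 2.1, $T'$ is quasi-nonexpansive with fixed point set $\Omega$, and $r(y)\le2\|x-T'x\|$. Claim 2 of that example gives $d_\Omega(x)\le12\|x-T'x\|$.

The problem with operator $0$, feasible set $\{s=0\}$ and fixed point map $T'$ therefore satisfies (C1)–(C4), and it has the same $x^\dagger$. One projection onto the original set $C$ simulates one evaluation of $T'$. Apply part 1 of Theorem 4.1 with $p_1=4/\beta-2$. $\square$

## 5 Conclusions

We have determined the exponent of the number of projections needed to approximate the selected common solution, for all Hölder exponents $\alpha$ and $\beta$. When (VIP) has a linear error bound, the algorithm of Tan, Liu and Qin attains the best exponent possible for monotone problems, and no deterministic inertial rule can improve it. For saddle problems the optimal exponent is smaller by $2/\beta-1$. It is attained by applying inertia after freezing one player at a time at an approximate equilibrium.

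Three points remain open. The upper and lower bounds differ by logarithmic factors. Algorithms 1 and 2 use the constants in (C1)–(C4), and it would be useful to have adaptive versions. The lower bounds are proved only for deterministic methods, and our examples do not settle the randomized case.
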